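# A CRITICAL ELLIPTICITY RATIO IN A LINEAR QUADRATIC PURSUIT-EVASION GAME BETWEEN TWO PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider Lemaire's pursuit-evasion game with unconstrained distributed controls, when the weight of the evader's target satisfies $0<\eta<1$ instead of $\eta>1$. The two equations are defined by forms measurable in time, with coercivity constant $\alpha$ and bound $M>\alpha$. We determine the exact worst-case order of the threshold on the control weights beyond which a saddle-point in feedbacks exists. A sufficiently large fixed ratio between the two weights works for all such equations if and only if $M<3\alpha$, or $M<(17+12\sqrt2)\alpha$ for symmetric forms. The main tool is an optimal backward estimate, valid without backward uniqueness.

## Introduction.

A pursuer and an evader move in a Hilbert space $H$, from given initial states, according to two parabolic equations

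$$y_p'+A_p(t)y_p=v_p,\qquad y_e'+A_e(t)y_e=v_e,\qquad v_p,v_e\in\mathcal U=L^2(0,T;H). \tag{0.1}$$

Given a target $\chi\in H$ and weights $\nu_p,\nu_e>0$, the pursuer minimizes and the evader maximizes

$$J=|y_p(T)-y_e(T)|^2-\eta\,|y_e(T)-\chi|^2+\nu_p\|v_p\|_{\mathcal U}^2-\nu_e\|v_e\|_{\mathcal U}^2 .$$

**DEFINITION.** A pair of feedbacks, affine in $(y_p,y_e)$ with bounded coefficients, is a *closed loop saddle-point* if neither player gains by using another control while the opponent keeps his feedback.

LEMAIRE [10, § 11] proved that for $\eta>1$ there is an open loop saddle-point, whatever the weights and the operators. We ask what remains when $0<\eta<1$. In open loop, concavity forces $\nu_e$ to stay above a positive number independent of $\nu_p$. In closed loop a cheap pursuer can do better, although the sign condition (10.12), under which feedbacks are constructed in [10], never holds for (0.1).

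There is a threshold $\nu^*(\nu_p)$ such that the closed loop game has a saddle-point for $\nu_e>\nu^*$ and none for $\nu_e<\nu^*$ (§ 1). If $A_p=A_e$, then $\nu^*\le(1-\sqrt\eta)^2\nu_p$. One might therefore expect a large enough ratio $\nu_e/\nu_p$ always to suffice.

The answer depends on the coercivity constant $\alpha$ and the bound $M$ of the forms. As $\nu_p\to0$, the worst-case order of $\nu^*$ is exactly

$$\nu_p\quad\text{if }M<3\alpha,\qquad \nu_p\log\frac1{\nu_p}\quad\text{if }M=3\alpha,\qquad \nu_p^{\,2\alpha/(M-\alpha)}\quad\text{if }M>3\alpha .$$

For symmetric forms, $3$ becomes $17+12\sqrt2$ and the exponent becomes $4\sqrt{\alpha M}/(\sqrt M-\sqrt\alpha)^2$.

We first prove a backward estimate (§ 2) and deduce the upper bound (§ 3). One pair of abstract equations attains this order for all $\eta$ and $\nu_p$ (§ 4). We then turn to real scalar equations of second order (§ 5). They attain it too if the cube and its dimension may depend on $\eta$ and $\nu_p$. For a large ellipticity ratio, a single pair of plane equations defeats every fixed ratio of weights.

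The criterion of § 1 is classical in substance: see HO, BRYSON and BARON [7], PORTER [16], BENSOUSSAN [2] and BERNHARD [3]. For measurable forms, a small gain of regularity is known (DISSER, TER ELST and REHBERG [5]), while maximal regularity can fail (FACKLER [6]; BECHTEL, MOONEY and VERAAR [1], building on [13]; NIEBEL [14]). Such a failure is not enough for our lower bound. The target term penalizes the low frequencies of $y_e(T)$, so the evader must reach high frequencies while leaving almost nothing behind. This is closer to the non-uniqueness examples of PLIŚ [15] and MILLER [12]. Ellipticity thresholds for another question, the continuity of solutions of systems, are found in KOSHELEV [8]. To our knowledge, the orders above and the estimate of § 2 are new.

## § 1. The closed loop game.

### 1.1. Notations and assumptions.

Let $V\subset H\subset V'$ be separable real Hilbert spaces, with dense continuous injections and norms $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$. We write $((\,,))$ for the scalar product of $V$, and $(\,,)$ for that of $H$ and for the duality. Let $\Lambda:V\to V'$ be the canonical isomorphism. Its part in $H$ is positive and self-adjoint.

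The operators $A_p,A_e$ are defined by bilinear forms $a_p,a_e$, measurable in $t$, each satisfying

$$|a(t;\varphi,\psi)|\le M\|\varphi\|\,\|\psi\|,\qquad a(t;\varphi,\varphi)+\lambda|\varphi|^2\ge\alpha\|\varphi\|^2, \tag{1.1}$$

where $0<\alpha<M$ and $\lambda\ge0$. By [11], each equation (0.1) has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$.

We treat two cases together:

- the *general case*, where $m=M$ and $\theta=\alpha/M$;
- the *symmetric case*, where $a_e$ is symmetric, $m=\sqrt{\alpha M}$ and $\theta=2m/(\alpha+M)$.

In both cases we put

$$s=\frac{2\theta}{1-\theta},\qquad \omega(h)=\int_0^T\Big(1+\frac rh\Big)^{-s}dr=h^s\int_h^{T+h}r^{-s}\,dr. \tag{1.2}$$

The function $\omega(h)$ increases and $\omega(h)/h$ decreases. As $h\to0$, $\omega(h)$ has the order of $h$, $h\log(1/h)$ or $h^s$ according as $s>1$, $s=1$ or $s<1$.

Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\alpha,M,\lambda,T$.

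### 1.2. The threshold.

For $i=p,e$, let $S_i(t)\in\mathcal L(H,H)$ send a state at time $t$ to the uncontrolled state at time $T$. Put $E_i^tv=\int_t^TS_i(r)v(r)\,dr$. The cost to the pursuer of approaching $\varphi$, from rest at time $t$, is

$$d_t(\varphi)=\min_u\big\{|\varphi-E_p^tu|^2+\nu_p\|u\|_{\mathcal U}^2\big\}.$$

This is a quadratic form with $0\le d_t(\varphi)\le|\varphi|^2$, and it is nondecreasing in $t$. We define

$$\nu^*=\sup_{0\le t<T}\ \sup_{\|v\|_{\mathcal U}\le1}\big\{d_t(E_e^tv)-\eta|E_e^tv|^2\big\}. \tag{1.3}$$

**PROPOSITION 1.1.** *If $\nu_e>\nu^*$, there is a closed loop saddle-point. If $\nu_e<\nu^*$, then $\sup_{v_e}J=+\infty$ against every non-anticipative strategy of the pursuer, and there is none.*

*Proof.* Put $S=\operatorname{diag}(S_p,S_e)$, $E=\operatorname{diag}(E_p^t,E_e^t)$, $N=\operatorname{diag}(\nu_p,-\nu_e)$, and

$$G=\begin{pmatrix}I&-I\\-I&(1-\eta)I\end{pmatrix},\qquad W(t)=EN^{-1}E^*=\int_t^TSN^{-1}S^*\,dr .$$

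Let $\nu_e>\nu^*$. The first diagonal block of $N+E^*GE$ is at least $\nu_p$, and its Schur complement is at most $\nu^*-\nu_e<0$. This operator is therefore invertible, and so is $I+W(t)G$, for every $t\in[0,T]$. Thus $\Pi=G(I+WG)^{-1}$ is symmetric and Lipschitz in $t$, with $\Pi(T)=G$ and, weakly, $\Pi'=\Pi SN^{-1}S^*\Pi$.

The vector $\xi=(S_py_p-\chi,\ S_ey_e-\chi)$ satisfies $\xi'=Sv$, where $v=(v_p,v_e)$. Put $u=-N^{-1}S^*\Pi\xi$. Integrating the derivative of $(\Pi\xi,\xi)$ gives

$$J=(\Pi(0)\xi(0),\xi(0))+\nu_p\|v_p-u_p\|_{\mathcal U}^2-\nu_e\|v_e-u_e\|_{\mathcal U}^2 .$$

Hence the feedback $u$ is a saddle-point.

Let $\nu_e<\nu^*$. Choose $t$ and $v$ for which the expression in (1.3) exceeds $\nu_e$. The evader plays $0$ before $t$ and $\kappa v$ afterwards. The states at time $t$ do not depend on $\kappa$. So, for fixed $\varphi_1,\varphi_2\in H$,

$$J\ge d_t(\kappa E_e^tv+\varphi_1)-\eta|\kappa E_e^tv+\varphi_2|^2-\nu_e\kappa^2,$$

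which tends to $+\infty$ with $\kappa$. ∎

**REMARK 1.1.** For $\eta\ge1$ we have $\nu^*=0$. If $A_p=A_e$ and $0<\eta<1$, the spectral theorem gives

$$\nu^*\le\sup_{w\ge0}\,w\Big(\frac{\nu_p}{\nu_p+w}-\eta\Big)=(1-\sqrt\eta)^2\nu_p .$$

## § 2. A backward estimate.

In § 2 and § 3 we write $a=a_e$, $A=A_e$, and $\tau$ denotes the time remaining until $T$.

### 2.1. Preliminaries.

**REMARK 2.1.** Multiply states and controls by $e^{-\lambda t}$, add $\lambda(\varphi,\psi)$ to the forms, and replace $\|\varphi\|^2$ by $\|\varphi\|^2+(\lambda/\alpha)|\varphi|^2$. By the Schwarz inequality, (1.1) then holds with the same $\alpha,M$ and with $\lambda=0$. Symmetry is preserved. Theorem 2.1 and lemma 3.1 involve only norms in $H$, which change by factors at most $e^{\lambda T}$. In their proofs we therefore take $\lambda=0$.

**LEMMA 2.1.** *Let $\lambda=0$ and $b=2m/s$. For all $y,z\in V$,*

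$$-2a(t;y,y-z)\le b\big[(1+s)\|z\|^2-s((y,z))\big]. \tag{2.1}$$

*Proof.* Put $B=\Lambda^{-1}A(t)$. Then

$$\|By\|^2+m^2\|y\|^2\le\frac{2m}{\theta}\,a(t;y,y).$$

In the general case this follows directly from (1.1). In the symmetric case it is the inequality $(B-\alpha)(M-B)\ge0$ in $V$. Since $b(1+s)=m(1+\theta)/\theta$, we obtain $\|By+my\|^2\le2b(1+s)\,a(t;y,y)$. Hence

$$2((By+my,z))-b(1+s)\|z\|^2\le\frac{\|By+my\|^2}{b(1+s)}\le2a(t;y,y).$$

This is (2.1), because $bs=2m$. ∎

### 2.2. The estimate.

**THEOREM 2.1.** *Let $y'+A(t)y=v$ with $v\in\mathcal U$. For $0<h\le T$,*

$$\sup_{T-h\le t\le T}|y(t)|^2\le C\big(|y(T)|^2+h^s|y(0)|^2+\omega(h)\|v\|_{\mathcal U}^2\big). \tag{2.2}$$

*Proof.* Define $D\ge0$ so that the parenthesis in (2.2) equals $h^sD^2$. Let $r_j=2^jh$, for those $j\ge0$ with $r_j\le T$. We have $r^{1-s}\le2^s\int_r^{2r}\varrho^{-s}d\varrho$ and $\int_h^{2T}\varrho^{-s}d\varrho\le2h^{-s}\omega(h)$. Therefore

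$$\sup_{h\le r\le T}r^{1-s}+\sum_jr_j^{1-s}\le Ch^{-s}\omega(h). \tag{2.3}$$

(i) *Removing the final state and the control.* Let $Z=Z_1+Z_2$, where $Z_1,Z_2$ solve the well-posed backward problems

$$Z_1'=\Lambda Z_1,\quad Z_1(T)=y(T);\qquad Z_2'=\Lambda Z_2+v,\quad Z_2(T)=0 .$$

We have $2\int_0^T\|Z_1\|^2\le|y(T)|^2$ and $\int_0^T(|Z_2'|^2+|\Lambda Z_2|^2)\le\|v\|_{\mathcal U}^2$. By Hardy's inequality,

$$\int_0^T\frac{\|Z_2\|^2}{\tau}\,dt\le\int_0^T|\Lambda Z_2|\,\frac{|Z_2|}{\tau}\,dt\le2\|v\|_{\mathcal U}^2 .$$

Put $I_j=\{t\in[0,T]:r_j\le\tau<2r_j\}$. These bounds and (2.3) give

$$\int_{T-r}^T\|Z\|^2\le Cr^sD^2\quad(h\le r\le T),\qquad \sum_jr_j^{-s/2}\Big(\int_{I_j}\|Z\|^2\Big)^{1/2}\le CD. \tag{2.4}$$

In the last sum we used a geometric series for $Z_1$ and the Schwarz inequality for $Z_2$.

The function $U=y-Z$ satisfies

$$U'+AU=g,\qquad U(T)=0,\qquad |U(0)|\le CD,$$

where $g=-(A+\Lambda)Z$, so that $\|g\|_*\le C\|Z\|$. Put $\mu=\|U\|+\tau^{-1}\|U\|_*$. By Hardy's inequality, $\mu\in L^2(0,T)$.

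(ii) *An indefinite form.* As in the cone conditions for inertial manifolds [17], we use a quadratic form without sign, here with a moving parameter:

$$Q(\rho,\varphi)=|\varphi|^2-\rho^{-1}\|\varphi\|_*^2 .$$

Let $\rho(t)>0$ be affine and $z=\rho^{-1}\Lambda^{-1}U$. Then $\|z\|=\rho^{-1}\|U\|_*$, and

$$Q(\rho,U)=\rho\big[((U,z))-\|z\|^2\big],\qquad \frac d{dt}Q(\rho,U)=-2a(t;U,U-z)+\rho'\|z\|^2+2(g,U-z). \tag{2.5}$$

First take $\rho=b_1\tau$ with $b_1=\alpha+M^2/\alpha$. Since

$$-2a(t;U,U-z)\le-\alpha\|U\|^2+\frac{M^2}\alpha\|z\|^2,$$

the derivative in (2.5) is at most $-c\mu^2+C\|Z\|^2$. Moreover $Q(b_1\tau,U)\to0$ as $t\to T$, because $\|U(t)\|_*^2\le\tau\int_t^T\|U'\|_*^2$. Thus, for $h\le r\le T$,

$$c\int_{T-r}^T\mu^2\le Q(b_1r,U(T-r))+Cr^sD^2. \tag{2.6}$$

Next, on $[0,T-r]$, take $\rho=b_1r+b(\tau-r)$. This function is comparable to $\tau$, and $\rho'=-b$. By (2.5) and lemma 2.1,

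$$\frac d{dt}\big[\rho^{-s}Q(\rho,U)\big]\le2\rho^{-s}(g,U-z)\le C\tau^{-s}\|Z\|\,\mu .$$

Integrating and using (2.6), we find

$$r^{-s}\int_{T-r}^T\mu^2\le CD^2+C\int_0^{T-h}\tau^{-s}\|Z\|\,\mu\,dt. \tag{2.7}$$

(iii) *Conclusion.* Let $X<\infty$ be the supremum of the left side of (2.7) over $h\le r\le T$. Then $\int_{I_j}\mu^2\le X(2r_j)^s$. By (2.4), the last integral in (2.7) is at most $CX^{1/2}D$. Hence $X\le CD^2$, and so

$$\int_{T-h}^T\|y\|^2\le Ch^sD^2 .$$

For $T-h\le t\le T$, the energy identity gives

$$|y(t)|^2\le|y(T)|^2+2M\int_{T-h}^T\|y\|^2+2h^{1/2}\|v\|_{\mathcal U}\sup_{[T-h,T]}|y| .$$

Since $h\le C\omega(h)$ by (2.3), this proves (2.2). ∎

**COROLLARY 2.1.** *If $y'+A(t)y=0$ and $y(T)=0$, then $|y(t)|\le C(T-t)^{s/2}|y(0)|$.*

In the general case $s/2=\alpha/(M-\alpha)$. We shall see in 4.2 that the exponent is optimal in both cases.

## § 3. Upper bound for the threshold.

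### 3.1. Following the evader.

**LEMMA 3.1.** *There is $\sigma\in\,]0,1[$, depending only on $\theta$, such that*

$$d_t(E_e^tv)\le C\,\nu_p^{\sigma}(T-t)^{1-\sigma}\|v\|_{\mathcal U}^2,\qquad 0\le t<T,\quad v\in\mathcal U .$$

*Proof.* Take $\sigma=s/(1+s)$ and put $h=T-t$. Let $y'+Ay=v$ on $[t,T]$ with $y(t)=0$. If $h\le\nu_p$, it suffices to note that $|y(T)|^2\le h\|v\|_{\mathcal U}^2$. So let $\nu_p<h$.

(i) For $\rho>0$ put

$$F(\rho,\varphi)=\min_{z\in V}\big\{|\varphi-z|^2+\rho\|z\|^2\big\}.$$

The minimizer is $z=(I+\rho\Lambda)^{-1}\varphi$. We have $F=|\varphi|^2-(z,\varphi)$, which equals $\rho((\varphi,z))$ when $\varphi\in V$. The resolvent is a smooth function of $\rho>0$ with values in $\mathcal L(V',V)$. Thus $F(\rho,y)$ is absolutely continuous for affine $\rho>0$, with derivative $2(y',y-z)+\rho'\|z\|^2$.

Fix $0<r\le h$. On $[t,T-r]$ take $\rho=r+b(1+s)(\tau-r)$. Lemma 2.1 gives

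$$\big(\rho^{-\sigma}F(\rho,y)\big)'\le2\rho^{-\sigma}|v|\,F(\rho,y)^{1/2}.$$

Consequently

$$F(r,y(T-r))\le r^\sigma\Big(\int_t^{T-r}\rho^{-\sigma/2}|v|\Big)^2\le Cr^\sigma h^{1-\sigma}\|v\|_{\mathcal U}^2 .$$

Let $z_1$ be the minimizer for $F(r,y(T-r))$. The energy inequality for $y-z_1$, whose right-hand side is $v-Az_1$, yields

$$\int_{T-r}^T\|y\|^2\le C\big(|y(T-r)-z_1|^2+r\|z_1\|^2+r\|v\|_{\mathcal U}^2\big)\le Cr^\sigma h^{1-\sigma}\|v\|_{\mathcal U}^2 .$$

Since $\sigma<1$, an integration by parts gives

$$\int_t^T\frac{\|y\|^2}{\tau+\nu_p}\le C\Big(\frac h{\nu_p}\Big)^{1-\sigma}\|v\|_{\mathcal U}^2. \tag{3.1}$$

(ii) Let the pursuer, at rest at time $t$, use $u=v+\delta/(\tau+\nu_p)$, where $\delta=y-y_p$. Then

$$\delta'+A_p\delta+\frac{\delta}{\tau+\nu_p}=(A_p-A)y,\qquad\delta(t)=0 .$$

Multiplying by $2\delta/(\tau+\nu_p)$ and integrating, we obtain

$$\frac{|\delta(T)|^2}{\nu_p}+\int_t^T\frac{|\delta|^2}{(\tau+\nu_p)^2}\le\frac{2M^2}\alpha\int_t^T\frac{\|y\|^2}{\tau+\nu_p}.$$

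With (3.1), this bounds $|\delta(T)|^2+\nu_p\|u\|_{\mathcal U}^2$ as required. ∎

### 3.2. Result about existence.

**THEOREM 3.1.** *Assume (1.1) and $0<\eta<1$. There is $C_\eta$, depending only on $\alpha,M,\lambda,T,\eta$, such that*

$$\nu^*\le C_\eta\,\omega(\nu_p)\qquad\text{for all }\nu_p>0 .$$

*Proof.* Let $v$ vanish before $t$, and let $y$ be the evader's trajectory with $y(0)=0$, so that $y(T)=E_e^tv$. Put $h=L\nu_p$, where $L\ge1$ will be fixed below.

Suppose $h\le T$, and let $\psi=\max(0,1-\tau/h)$. Then $\psi y$ is a trajectory with the same final state. It vanishes before $\max(t,T-h)$, and its control is $\tilde v=\psi v+\psi'y$. By theorem 2.1,

$$h\|\tilde v\|_{\mathcal U}^2\le2h\|v\|_{\mathcal U}^2+2\sup_{[T-h,T]}|y|^2\le C\big(|y(T)|^2+\omega(h)\|v\|_{\mathcal U}^2\big).$$

Apply lemma 3.1 at time $\max(t,T-h)$. Since $\omega(h)\le L\omega(\nu_p)$, we get

$$d_t(y(T))\le C_1L^{-\sigma}\big(|y(T)|^2+L\,\omega(\nu_p)\|v\|_{\mathcal U}^2\big),$$

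with $C_1$ independent of $L$. Fix $L$ so that $C_1L^{-\sigma}\le\eta$. The first term is then absorbed by the target term in (1.3).

If $L\nu_p>T$, we simply use $d_t(y(T))\le C\|v\|_{\mathcal U}^2$ and $\omega(\nu_p)\ge\omega(T/L)$. ∎

## § 4. Lower bound for the threshold.

As in [6], we prescribe a solution and then construct the form.

### 4.1. Admissible operators.

Call an operator $R$ on a real Hilbert space *admissible* if its norm is at most $M$, if $(R\varphi,\varphi)\ge\alpha|\varphi|^2$ for all $\varphi$, and, in the symmetric case, if $R$ is symmetric. Put $\bar m=(\alpha+M)/2$ and define the closed convex set

$$K(w)=\begin{cases}\{\zeta:\ |\zeta|\le M|w|,\ (\zeta,w)\ge\alpha|w|^2\}&\text{(general case)},\\[2pt] \{\zeta:\ |\zeta-\bar mw|\le\tfrac12(M-\alpha)|w|\}&\text{(symmetric case)}.\end{cases}$$

**LEMMA 4.1.** *For $\zeta\in K(w)$ there is an admissible operator $R[w,\zeta]$, Borel in $(w,\zeta)$, which sends $w$ to $\zeta$. For arbitrary $w,\zeta$, the number $\operatorname{dist}(\zeta,K(w))$ is a continuous function of their Gram matrix, independent of the ambient space.*

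*Proof.* If $w=0$, take $R=\alpha I$. Otherwise write $e=w/|w|$ and $\zeta=|w|(\beta e+f)$ with $f\perp e$. In the general case take

$$R\varphi=\beta\varphi+(\varphi,e)f-(\varphi,f)e .$$

Its symmetric part is $\beta I\ge\alpha I$, and its norm is $(\beta^2+|f|^2)^{1/2}\le M$. In the symmetric case take

$$R\varphi=\bar m\varphi+(\beta-\bar m)\big(2(\varphi,e)e-\varphi\big)+(\varphi,e)f+(\varphi,f)e .$$

The norm of $R-\bar mI$ is $((\beta-\bar m)^2+|f|^2)^{1/2}\le(M-\alpha)/2$.

Conversely, $Rw\in K(w)$ for every admissible $R$. So $\operatorname{dist}(\zeta,K(w))=\inf_R|\zeta-Rw|$ is Lipschitz in $(w,\zeta)$. The orthogonal projection onto the span of $w,\zeta$ maps $K(w)$ into itself. The distance may therefore be computed in $\mathbb R^2$, on the columns of the square root of the Gram matrix. ∎

### 4.2. A self-similar solution.

Take $H=L^2(0,\infty)$, with variable $k$, and define $V$ by $\|\varphi\|^2=|\varphi|^2+|k\varphi|^2<\infty$. For $\tau>0$ put

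$$Y(\tau)=\tau^{1+s}k^{s+3/2}e^{-m\tau k^2},\qquad w=kY,\qquad\zeta=k^{-1}\partial_\tau Y .$$

The profile $r^{1+s}e^{-r}$ used here is an extremal of a weighted inequality of the kind studied by CATRINA and COSTA [4].

With $u=2m\tau k^2$ and $\gamma=\frac12\tau^sk^{s+1/2}e^{-u/2}$, we have

$$mw=u\gamma,\qquad\zeta=(2+2s-u)\gamma .$$

The measure $\gamma^2dk$ is proportional to $u^se^{-u}du$. After normalization, $u$ has mean and variance both equal to $1+s$. It follows that

$$|\zeta|=m|w|,\qquad(\zeta,w)=\frac{ms}{2+s}|w|^2=m\theta|w|^2 .$$

Hence $\zeta\in K(w)$. This is immediate in the general case. In the symmetric case $\theta=m/\bar m$, so that

$$|\zeta-\bar mw|^2=(\bar m^2-m^2)|w|^2=\tfrac14(M-\alpha)^2|w|^2 .$$

The same change of variable gives, with constants $c_0,c_1>0$,

$$|Y|^2=c_0\tau^s,\qquad|kY|^2=c_1\tau^{s-1},\qquad|k^{-1}Y|^2=\frac{2m\tau}{1+s}|Y|^2. \tag{4.1}$$

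For $h\ge0$, put $\tau=T+h-t$ and

$$a^h(t;\varphi,\psi)=\big(R[w(\tau),\zeta(\tau)]\,k\varphi,\ k\psi\big).$$

This form satisfies (1.1) with $\lambda=\alpha$. By construction, $Y(T+h-t)$ solves the corresponding uncontrolled equation.

For $h=0$, this solution belongs to $L^2(0,T;V)$, vanishes at $T$, and has squared norm exactly $c_0(T-t)^s$. Thus *the exponent in corollary 2.1 cannot be increased*.

### 4.3. Result about non-existence.

**THEOREM 4.1.** *Let $0<\alpha<M$ and $T>0$. In each of the two cases there exist $V$, $H$ and forms $a_p,a_e$ satisfying (1.1) with $\lambda=\alpha$, the form $a_p$ being symmetric and independent of $t$, such that*

$$\nu^*\ge\frac{(1-\eta)^2\alpha}{8M}\,\omega(\nu_p) \tag{4.2}$$

*for all $0<\eta<1$ and all $\nu_p>0$.*

*Proof.* In the spaces of 4.2, take first $a_e=a^h$ with $h>0$, and $a_p(\varphi,\psi)=\alpha(k\varphi,k\psi)$. With $\tau=T+h-t$, put

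$$\phi(t)=\int_\tau^{T+h}r^{-s}dr,\qquad y(t)=\phi(t)Y(\tau),\qquad v(t)=\tau^{-s}Y(\tau). \tag{4.3}$$

Then $y$ is the evader's trajectory from $0$ with control $v$. By (4.1),

$$\|v\|_{\mathcal U}^2=c_0\phi(T),\qquad|y(T)|^2=c_0\phi(T)^2h^s=\omega(h)\|v\|_{\mathcal U}^2 .$$

Expand the square in the definition of $d_0$ and drop $|E_p^0u|^2$. This gives

$$d_0(\varphi)\ge|\varphi|^2-\frac{\|(E_p^0)^*\varphi\|_{\mathcal U}^2}{\nu_p}\ge|\varphi|^2-\frac{|k^{-1}\varphi|^2}{2\alpha\nu_p}. \tag{4.4}$$

Put $h_*=(1-\eta)\alpha\nu_p/(2M)$, which is smaller than $\nu_p$. For $h\le h_*$, (4.1) and (4.4) imply

$$\frac{d_0(y(T))-\eta|y(T)|^2}{\|v\|_{\mathcal U}^2}\ge\Big(1-\eta-\frac{Mh}{\alpha\nu_p}\Big)\omega(h)\ge\frac{1-\eta}2\,\frac h{\nu_p}\,\omega(\nu_p). \tag{4.5}$$

Now take the orthogonal sum of these examples over $h=2^j$, $j\in\mathbb Z$. It satisfies (1.1) with the same constants. Given $\eta$ and $\nu_p$, the summand with $h_*/2<h\le h_*$ yields (4.2). ∎

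**COROLLARY 4.1.** *Let $0<\eta<1$. Put $K_0=3$ in the general case and $K_0=17+12\sqrt2$ in the symmetric case.*

(i) *If $M<K_0\alpha$, there is $\kappa=\kappa(\alpha,M,\lambda,T,\eta)$ such that $\nu_e\ge\kappa\nu_p$ ensures a closed loop saddle-point.*

(ii) *If $M\ge K_0\alpha$, no such $\kappa$ exists for the pair of theorem 4.1.*

*Proof.* The function $\omega(h)/h$ is bounded exactly when $s>1$. This means $\theta>1/3$, that is, $M<K_0\alpha$. Apply proposition 1.1 and theorems 3.1 and 4.1. ∎

## § 5. Examples: equations of second order with Neumann conditions.

Let $\Omega$ be a cube in $\mathbb R^n$, $H=L^2(\Omega)$, $V=H^1(\Omega)$, and

$$a_e(t;\varphi,\psi)=\int_\Omega\mathbf a(x,t)\nabla\varphi\cdot\nabla\psi\,dx,$$

where $\mathbf a$ is a measurable field of real admissible matrices. Then (1.1) holds with $\lambda=\alpha$. The constant of theorem 3.1 is thus independent of $\Omega$ and $n$.

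### 5.1. Large dimension.

**THEOREM 5.1.** *Let $0<\alpha<M$, $T>0$, $0<\eta<1$ and $\nu_p>0$. In each of the two cases there exist $n$, $\Omega$ and $\mathbf a$, depending on these data, such that (4.2) holds with $A_p=-\alpha\Delta$.*

*Proof.* Take $y,v,\phi$ from (4.3) with $h=h_*$. Let $\Omega=\,]0,\pi\ell[^n$. We normalize its measure, which does not change $\nu^*$. Put $k_j=j/\ell$ and

$$\mathsf Cf(\xi)=\sqrt{2/\ell}\sum_{j\ge1}f(k_j)\cos k_j\xi,\qquad \mathsf Sf(\xi)=\sqrt{2/\ell}\sum_{j\ge1}f(k_j)\sin k_j\xi .$$

The means of $\mathsf Cf\,\mathsf Cg$ and of $\mathsf Sf\,\mathsf Sg$ on $]0,\pi\ell[$ both equal the Riemann sum $\ell^{-1}\sum_jf(k_j)g(k_j)$. Since $\tau\ge h$, all functions of $k$ used below are continuous on $[0,\infty[$ and have Gaussian decay, uniformly in $t$. Their Riemann sums converge boundedly to $(f,g)$ as $\ell\to\infty$.

Define

$$\tilde y=\frac1{\sqrt n}\sum_{i=1}^n\mathsf Cy(x_i),\qquad\tilde v=\frac1{\sqrt n}\sum_{i=1}^n\mathsf Cv(x_i),\qquad q_i=-\frac\phi{\sqrt n}\,\mathsf S\zeta(x_i).$$

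Then $\tilde y(0)=0$ and

$$\partial_t\tilde y-\operatorname{div}q=\tilde v,\qquad\partial_i\tilde y=-\frac\phi{\sqrt n}\,\mathsf Sw(x_i).$$

The normal component of $q$ vanishes on $\partial\Omega$.

For fixed $t$ and $\ell$, the Gram matrix of the vectors $\nabla\tilde y(x,t),q(x,t)\in\mathbb R^n$ is an average of $n$ independent, identically distributed, bounded matrices. As $n\to\infty$, it converges in probability to a matrix of Riemann sums. As $\ell\to\infty$, this matrix converges to the Gram matrix of $\phi w,\phi\zeta$. Since $\phi\zeta\in K(\phi w)$, lemma 4.1 and bounded convergence give

$$\lim_{\ell\to\infty}\ \lim_{n\to\infty}\int_0^T\!\!\int_\Omega\operatorname{dist}\big(q,K(\nabla\tilde y)\big)^2=0. \tag{5.1}$$

Let $\hat q$ be the projection of $q$ onto $K(\nabla\tilde y)$, and take $\mathbf a=R[\nabla\tilde y,\hat q]$. Let $y_e$ be the true trajectory from $0$ with control $\tilde v$. The energy inequality for $y_e-\tilde y$ gives

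$$|y_e(T)-\tilde y(T)|^2\le\frac1{2\alpha}\int_0^T\!\!\int_\Omega|\hat q-q|^2,$$

which tends to $0$ by (5.1).

The functions $\cos k_jx_i$ are orthogonal eigenfunctions of $-\Delta$, with eigenvalues $k_j^2$. So $\|\tilde v\|_{\mathcal U}^2$, $|\tilde y(T)|^2$ and the lower bound (4.4) for $d_0(\tilde y(T))$ are the Riemann sums of the corresponding quantities in 4.3. The quadratic form $d_0-\eta|\cdot|^2$ has norm at most $1$, so we may replace $\tilde y(T)$ by $y_e(T)$ in the limit.

We thus recover the bound (4.5) with $h=h_*$, which is twice the right side of (4.2). It remains to choose $\ell$, and then $n$, large enough. ∎

### 5.2. Dimension two.

**THEOREM 5.2.** *For every $\varepsilon>0$ there is a bounded, measurable, symmetric, uniformly elliptic matrix $\mathbf a$ on $]0,\pi[^2\times\,]0,T[$, with ellipticity ratio depending on $\varepsilon$, such that, for $A_p=-\Delta$ and every $0<\eta<1$,*

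$$\limsup_{\nu_p\to0}\ \nu^*/\nu_p^{\varepsilon}=+\infty .$$

*Proof.* (i) We use the exchange of two waves due to PLIŚ [15] and MILLER [12]; see also [9]. The field

$$\Phi=(\sin x_1\cos x_1\cos x_2,\ \ 2\sin^2x_1\sin x_2)$$

satisfies $\operatorname{div}\Phi=\cos x_2$ and $|\Phi|\le2|\sin x_1|$. For $0\le t\le4$ put

$$y=e^{-t}\big(\cos x_1+\tfrac t4\cos x_2\big),\qquad q=\nabla y+\tfrac14e^{-t}\Phi .$$

For $4\le t\le8$ put

$$y=e^{-t}\big((2-\tfrac t4)\cos x_1+\cos x_2\big),\qquad q=\nabla y-\tfrac14e^{-t}\tilde\Phi ,$$

where $\tilde\Phi$ is obtained from $\Phi$ by exchanging the two axes.

Then $\partial_ty=\operatorname{div}q$ and $|q-\nabla y|\le\frac12|\nabla y|$, and $q_i=0$ when $x_i\in\pi\mathbb Z$. By lemma 4.1, $q=B\nabla y$ with $B$ measurable, symmetric and $\frac12\le B\le\frac32$.

Fix an integer $L\ge2$ with $8/\log L<\varepsilon$, and put $P=\operatorname{diag}(1,1/L)$. For an integer $k\ge1$, evaluate $y$ and the matrix $PBP$ at $(kx_1,Lkx_2,k^2t)$. We obtain a Neumann problem on the square which carries $\cos kx_1$ to $e^{-8}\cos Lkx_2$ in time $8k^{-2}$. Its matrix has eigenvalues in $[\frac12L^{-2},\frac32]$.

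(ii) Let $\varphi_j=\cos L^jx_1$ for even $j$ and $\varphi_j=\cos L^jx_2$ for odd $j$. Put

$$t_j=T-8\sum_{i\ge j}L^{-2i},\qquad\text{so that}\qquad T-t_j\le16L^{-2j}.$$

Choose $i_1$ with $t_{i_1-1}\ge0$, and define $j_r=(r+1)i_r$ and $i_{r+1}=j_r+r$ for $r\ge1$. When $i_r\le j<j_r$, use on $[t_j,t_{j+1}]$ the matrix of (i) which carries $\varphi_j$ to $e^{-8}\varphi_{j+1}$. At all other times take $\mathbf a=I$.

Fix $r$ and write $i=i_r$, $j=j_r$. The evader stays at rest until $t_{i-1}$, moves affinely to $\varphi_i$ during $[t_{i-1},t_i]$, and uses no control afterwards. This costs $\|v\|_{\mathcal U}^2\le CL^{2i}$.

At time $t_{j+r}$ the state is $\kappa\varphi_j$, with $\kappa\ge e^{-8j-16}$. The energy inequality for $y_e-\kappa\varphi_j$ then gives

$$|y_e(T)-\kappa\varphi_j|^2\le C(T-t_{j+r})\,\kappa^2|\nabla\varphi_j|^2\le C\kappa^2L^{-2r}.$$

Take $\nu_p=L^{-2j}/(1-\eta)$. As in (4.4), $d_0(\varphi_j)\ge\frac12(1+\eta)|\varphi_j|^2$. For large $r$ we conclude, with $c$ depending also on $\eta$, that

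$$\nu^*\ge c\,e^{-16j}L^{-2i}=c\,\big(L^{-2j}\big)^{\frac8{\log L}+\frac1{r+1}} .$$

Letting $r\to\infty$ proves the theorem. ∎

**REMARK 5.1.** Theorem 5.1 shows that the ratios $3$ and $17+12\sqrt2$ are optimal for scalar equations, among statements uniform in the domain and the dimension. We do not determine the critical ratio in a fixed dimension $n$. Corollary 4.1 bounds it from below, and theorem 5.2 shows that it is finite for $n=2$.

## BIBLIOGRAPHY

[1] BECHTEL S., MOONEY C., VERAAR M., *Counterexamples to maximal regularity for operators in divergence form*, arXiv:2401.05550, 2024.

[2] BENSOUSSAN A., *Saddle-points of convex concave functionals with applications to linear quadratic differential games*, in Differential Games and Related Topics, North-Holland, 1971.

[3] BERNHARD P., *Linear-quadratic, two-person, zero-sum differential games: necessary and sufficient conditions*, J. Optim. Theory Appl. 27, 1979, pp. 51-69.

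[4] CATRINA F., COSTA D. G., *Sharp weighted-norm inequalities for functions with compact support in $\mathbb R^N\setminus\{0\}$*, J. Differential Equations 246, 2009, pp. 164-182.

[5] DISSER K., TER ELST A. F. M., REHBERG J., *On maximal parabolic regularity for non-autonomous parabolic operators*, J. Differential Equations 262, 2017, pp. 2039-2072.

[6] FACKLER S., *J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms*, Ann. Inst. H. Poincaré Anal. Non Linéaire 34, 2017, pp. 699-709.

[7] HO Y. C., BRYSON A. E., BARON S., *Differential games and optimal pursuit-evasion strategies*, IEEE Trans. Automatic Control 10, 1965, pp. 385-389.

[8] KOSHELEV A., *Regularity problem for quasilinear elliptic and parabolic systems*, Lecture Notes in Mathematics 1614, Springer-Verlag, 1995.

[9] KRYMSKII S., LOGUNOV A., PAGANO F., *Eigenfunctions with double exponential rate of localization*, preprint, 2025.

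[10] LEMAIRE B., *Saddle-point problems in partial differential equations and applications to linear quadratic differential games*, Ann. Scuola Norm. Sup. Pisa (3) 27, 1973, pp. 105-160.

[11] LIONS J. L., *Équations différentielles opérationnelles et problèmes aux limites*, Springer-Verlag, 1961.

[12] MILLER K., *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal. 54, 1974, pp. 105-117.

[13] MOONEY C., *Singularities of complex-valued solutions to linear parabolic equations*, Int. Math. Res. Not., 2021, pp. 4413-4426.

[14] NIEBEL L., *Lions' maximal regularity problem for divergence-form differential operators: failure at the 1/2-Hölder endpoint*, arXiv:2608.11194, 2026.

[15] PLIŚ A., *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. 11, 1963, pp. 95-100.

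[16] PORTER W. A., *On function space pursuit-evasion games*, SIAM J. Control 5, 1967, pp. 555-574.

[17] ROMANOV A. V., *Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations*, Russian Acad. Sci. Izv. Math. 43, 1994, pp. 31-47.
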